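\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{thmAs}{Theorem 1 (simplified)}
\newtheorem*{thmAc}{Theorem 1 (complete)}
\newtheorem*{thmBs}{Theorem 2 (simplified)}
\newtheorem*{thmBc}{Theorem 2 (complete)}
\newtheorem*{thmC}{Theorem 3}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{axiom}{Axiom}
\renewcommand{\theaxiom}{\Roman{axiom}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Cr}{\mathscr C}
\newcommand{\W}{\mathscr W}
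\newcommand{\Tm}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\toE}{\xrightarrow{\rho}}
\newcommand{\Loj}{\textup{(\L)}}

\title[Balanced quasistatic evolutions with arbitrary critical sets]
{Balanced quasistatic evolutions in metric spaces\\ with arbitrary critical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Almi, Fornasier, Klemenc and Scagliotti obtain balanced quasistatic evolutions of critical points by alternating loading and relaxation. They work in a locally compact space and impose two structural hypotheses together: the critical set splits into well-separated, rectifiably connected pieces, and an inequality of {\L}ojasiewicz type holds. We show that neither hypothesis is needed for convergence, and that each one alone yields a balanced evolution. The space need not be locally compact, the energy need only be lower semicontinuous, and the minimizing movement and BDF2 transitions may have any step size. Under the {\L}ojasiewicz condition, every limit is balanced. Without it, a modified scheme produces a balanced evolution of local minimizers as soon as the energy has finitely many wells in each sublevel, whatever its other critical points are. Two examples on Grushin planes complete the picture. In the first, the energy has exactly two critical points at each time, and yet gradient flow transitions dissipate Lebesgue measure. In the second, both hypotheses fail and no balanced evolution exists for the gradient flow action.
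\end{abstract}

\maketitle

\section{Introduction}

A slowly loaded system with a nonconvex energy $E_t$ is expected to rest in critical points, and to lose energy only when it snaps from one of them to another. In a metric space $(\X,d)$ this leads to the notion of a \emph{balanced quasistatic evolution}. This is a curve $\eta$ with $|\partial E_t|(\eta(t))=0$ which satisfies
\begin{equation}\label{eq:intro-balance}
E_t(\eta^+(t))-E_s(\eta^-(s))=\int_s^t\partial_tE_r(\eta(r))\dd r-\mu([s,t])
\end{equation}
for a positive measure $\mu$ concentrated on the countable jump set $J$, and
\begin{equation}\label{eq:intro-jump}
\mu(\{t\})=E_t(\eta^-(t))-E_t(\eta^+(t))=c_t(\eta^-(t),\eta^+(t)),\qquad t\in J.
\end{equation}
The \emph{action} $c_t$ measures the cost of a transition in the landscape frozen at time $t$.

Almi, Fornasier, Klemenc and Scagliotti \cite{AFKS} construct such curves by a time-stepping scheme. At each node of a grid the state is relaxed to a critical point by a \emph{transition rule}, for instance the gradient flow (GF), the minimizing movement scheme (MMS) or the BDF2 scheme. Their space is locally compact, and their energy and its slope are continuous. Their main theorem rests on two structural hypotheses, which are Assumptions 5 and 6 of \cite{AFKS}.
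\begin{itemize}[leftmargin=3em]
\item[(S)] For every $t$, the critical set of $E_t$ is a union of well-separated compact sets. Each of them is connected by rectifiable paths, and $E_t$ is constant on it.
\item[\Loj] Near each critical point $x$ of $E_t$ one has
\[
E_t(x')-E_t(x)\ge-\varepsilon_x(d(x,x'))\,|\partial E_t|(x'),
\]
where $\varepsilon_x(r)\to0$ as $r\to0$. Moreover, the slope is Lipschitz in time, locally uniformly in space.
\end{itemize}
All conclusions of \cite{AFKS} require (S), including the existence of a limit. The statement that $\mu$ is purely atomic requires \Loj{} as well. It also assumes a path space, a slope that is Lipschitz in space, and a power $\partial_tE_t$ that is constant on each piece of the critical set (Assumptions 7 and 8 there).

We keep only three standing assumptions, stated in Section~\ref{sec:ass}: compact sublevels, a controlled and continuous power, and a closedness property of the slope. They hold in the setting of \cite{AFKS}, and they also cover semiconvex energies in infinite dimension. Our limit curves take values in the \emph{components} of $E_t$, that is, the connected components of the sets of critical points of equal energy. We express the jump condition by a relation $\eta^-(t)\succeq_t\eta^+(t)$, defined through chains of action-optimal transitions. In the setting of \cite{AFKS} the components are the pieces in (S), and the relation is equivalent to \eqref{eq:intro-jump} (Proposition~\ref{prop:compare}). Without (S), the literal identity \eqref{eq:intro-jump} can fail (Remark~\ref{rem:literal}).

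\begin{thmAs}
Let Assumptions~\ref{A}--\ref{C} hold, and let the transition rule satisfy Axioms~\ref{I}--\ref{III}. With no hypothesis on the critical set, a subsequence of the discrete evolutions converges at every time to a curve of components. This curve has one-sided limits, and it satisfies the jump condition and an energy balance with a defect measure $\mu$. If \Loj{} holds, then the limit is balanced.
\end{thmAs}

The axioms hold for MMS and BDF2 with every step size. They hold for GF whenever the slope is a strong upper gradient. Theorem~1 therefore removes from the main theorem of \cite{AFKS} local compactness, continuity of the energy and of the slope, and Assumptions 5, $6'$, 7 and 8. The bound on the step size is removed too.

Our second result dispenses with \Loj{} instead. A \emph{well} is a component made of local minimizers.

\begin{thmBs}
Let Assumptions~\ref{A}--\ref{C} hold, and suppose that each $E_t$ has finitely many wells in every sublevel. Then any rule satisfying Axioms~\ref{I}--\ref{III} can be modified, keeping the same action, so that all its limits along suitable grids are balanced. These limits lie in a well at all but countably many times.
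\end{thmBs}

Hypothesis (S) implies that there are finitely many wells in each sublevel. So balanced evolutions exist under (S) \emph{or} \Loj. The last result shows that the rule does have to be modified in Theorem~2, and that the two hypotheses cannot both be dropped.

\begin{thmC}
There are locally compact path spaces and energies satisfying Assumptions 1--4 of \cite{AFKS} which exhibit the following behaviors.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each $E_t$ has exactly two critical points, and Assumptions 1--8 of \cite{AFKS} hold except for the inequality in \Loj. From a suitable critical point, the discrete evolutions with GF transitions converge to a continuous curve, and $\mu$ is the Lebesgue measure.
\item From a suitable critical point there is no balanced quasistatic evolution for the GF action.
\end{enumerate}
\end{thmC}

\subsection{Related work}

Evolutions of critical points have mostly been obtained as limits of $\varepsilon\dot x=-\nabla E_t(x)$ in Euclidean space. Zanini \cite{Z} did so under transversality conditions. Agostiniani and Rossi \cite{AR} assume isolated critical points, and they prove that $\mu$ is atomic under an additional condition of type \Loj. Scilla and Solombrino \cite{SS} treat a time discretization under similar hypotheses and introduce the MMS action. The alternation of loading and relaxation goes back to \cite{ACFS}.

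The most general result we know on the viscous problem is due to Agostiniani, Rossi and Savar\'e \cite{ARS}. It concerns semiconvex energies with compact sublevels in a Hilbert space, and it has three levels. Solutions with a defect measure exist if the critical values of each $E_t$ are Lebesgue negligible. Pointwise compactness holds if, in addition, the critical set is totally disconnected at all but countably many times. The defect measure is atomic if the critical set in space-time is countably $\mathcal H^1$-rectifiable. We use no linear structure, no semiconvexity, no Sard property and no rectifiability. For the Allen--Cahn energy, for example, \cite[Theorem~1.6]{ARS} gives balanced solutions for generic perturbations of a $C^3$ load, while we obtain balanced evolutions for every $C^1$ load (Remark~\ref{rem:GL}). Our results concern the scheme of \cite{AFKS} and convergence of components. We make no claim about the viscous limit.

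Several of our arguments adapt known ideas. The last-exit shortcut in Lemma~\ref{lem:concat} comes from \cite[Section~4.3]{AFKS}, where it is applied to the finitely many pieces given by (S). We apply it to an arbitrary fine partition of a sublevel, which leads to an energy-monotone version of Conley's chains \cite{Con}. Dini derivatives are used to prove atomicity in \cite{SS} and in \cite[Appendix~A]{AFKS}. Constancy of the power on components, outside countably many times, is proved in \cite[Section~3.2.1]{AFKS} from (S) and a two-sided form of \Loj. Perturbing a descent method in order to leave saddles is common in optimization \cite{Jin}, and evolutions of locally stable states are studied for fracture in \cite{Lar}. The choice of grids in Theorem~2 imitates Doob's construction of separability sets \cite{Doob}. The mechanism behind Theorem~3 is Whitney's: a function may vary along an arc of critical points \cite{Wh}.

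\subsection{Plan of the paper}

Section~\ref{sec:ass} fixes the setting. Section~\ref{sec:constr} states the axioms and constructs the limit. Section~\ref{sec:measure} locates the diffuse part of $\mu$ and completes Theorem~1. Section~\ref{sec:rules} verifies the axioms for GF, MMS and BDF2, and proves Theorem~2. Section~\ref{sec:counter} proves Theorem~3.

\section{General notations and assumptions}\label{sec:ass}

Let $(\X,d)$ be a metric space, not necessarily complete, and let $E\colon[0,T]\times\X\to[0,\infty)$. For a functional that takes the value $+\infty$, one lets $\X$ be its domain. We write
\[
|\partial E_t|(x)=\limsup_{y\to x}\frac{(E_t(x)-E_t(y))^+}{d(x,y)},\qquad
\Cr_t=\{x:|\partial E_t|(x)=0\},\qquad \X_R=\{E_0\le R\}.
\]
The following three assumptions are in force throughout.

\begin{assumption}\label{A}
The set $\X_R$ is compact for every $R$.
\end{assumption}

\begin{assumption}\label{B}
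For every $x$, the map $t\mapsto E_t(x)$ is $C^1$. The power $P_t(x):=\partial_tE_t(x)$ is continuous on each $[0,T]\times\X_R$, and $|P_t(x)|\le C_1E_t(x)+C_2$ with constants $C_1,C_2>0$.
\end{assumption}

\begin{assumption}\label{C}
If $(t_n,x_n)\to(t,x)$ in $[0,T]\times\X_R$ and $\sup_n|\partial E_{t_n}|(x_n)<\infty$, then
\[
E_{t_n}(x_n)\to E_t(x)\qquad\text{and}\qquad|\partial E_t|(x)\le\liminf_n|\partial E_{t_n}|(x_n).
\]
\end{assumption}

These follow at once from Assumptions 1--4 of \cite{AFKS}, under which $E$, $P$ and the slope are continuous. We set
\[
\rho(x,y)=d(x,y)+|E_0(x)-E_0(y)|,
\]
and we say that $x_n$ converges to $x$ \emph{in energy}, written $x_n\toE x$, if $\rho(x_n,x)\to0$.

\begin{definition}
For $x\in\Cr_t$, the \emph{component} $[x]_t$ is the connected component of $x$ in $\{y\in\Cr_t:E_t(y)=E_t(x)\}$. It is a \emph{well} if all its points are local minimizers of $E_t$. Sets or points $Y_n$ \emph{converge} to a component $Y$ if $\sup_{y\in Y_n}\operatorname{dist}(y,Y)\to0$.
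\end{definition}

\begin{lemma}\label{lem:basic}
A set on which one $E_t$ is bounded lies in some $\X_R$, with $R$ depending only on the bound. Both $E$ and $P$ are bounded on $[0,T]\times\X_R$, and every $E_t$ has compact sublevels. Moreover, let $(t_n,x_n)\to(t,x)$ in $[0,T]\times\X_R$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $E_{t_n}(x_n)=E_t(x_n)+(t_n-t)(P_t(x)+o(1))$. Also, $x_n\toE x$ if and only if $E_{t_n}(x_n)\to E_t(x)$.
\item If $|\partial E_{t_n}|(x_n)\to0$, then $x\in\Cr_t$ and $x_n\toE x$.
\item If $x_n\in\Cr_{t_n}$, then $[x_n]_{t_n}\to[x]_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gr\"onwall's lemma gives $E_t+C_2/C_1\le e^{C_1T}(E_s+C_2/C_1)$ for all $s,t$, which proves the bounds. The power is uniformly continuous on $[0,T]\times\X_R$, so $E_t-E_0=\int_0^tP_r\dd r$ is jointly continuous there. This gives the compactness of the sublevels and (a). Part (b) follows from (a) and Assumption~\ref{C}.

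By (b), the sets $\{y\in\Cr_t:E_t(y)=h\}$ are compact, and so are the components. In (c), the sets $[x_n]_{t_n}$ are therefore continua in a fixed compact set. Every subsequence of them has a further subsequence that converges in the Hausdorff distance. The limit is connected and contains $x$. By (b), it consists of points of $\Cr_t$ with energy $\lim_nE_{t_n}(x_n)=E_t(x)$. Hence it lies in $[x]_t$.
\end{proof}

Distinct components of $E_t$ are disjoint compact sets, so limits among them are unique. Under (S), convergence of components implies convergence in the quotient space used in \cite{AFKS}, because the components are compact.

We shall use \Loj{} only through the following weaker property.

\begin{definition}\label{def:tame}
A point $x\in\Cr_t$ is \emph{tame} if
\[
\liminf_{k\to\infty}\frac{E_t(x_k)-E_t(x)}{|t_k-t|}\ge0
\qquad\text{whenever }t\ne t_k\to t,\quad x_k\in\Cr_{t_k},\quad x_k\toE x.
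\]
A component is tame if all its points are tame.
\end{definition}

Local minimizers are clearly tame. Under \Loj{} every critical point is tame, since then $|\partial E_t|(x_k)=O(|t_k-t|)$.

\begin{remark}\label{rem:convex}
The slope is a \emph{strong upper gradient} if
\[
|E_t(\phi(b))-E_t(\phi(a))|\le\int_a^b|\partial E_t|(\phi)\,|\dot\phi|
\]
along all absolutely continuous curves. This holds when $E_t$ and its slope are continuous. Indeed, along a unit-speed curve the lower right Dini derivative of $E_t$ is at least $-|\partial E_t|$.

It also holds when Assumptions~\ref{A} and~\ref{B} are satisfied and each $E_t$ is geodesically $(-L)$-convex, for a fixed $L\ge0$. In that case
\[
E_t(y)\ge E_t(x)-|\partial E_t|(x)\,d(x,y)-\tfrac L2d(x,y)^2\qquad\text{for all }x,y;
\]
see \cite[Theorem~2.4.9 and Corollary~2.4.10]{AGS}. Assumption~\ref{C} is then automatic. To see this, write the inequality at $(t_n,x_n)$. The choice $y=x$ and lower semicontinuity give convergence of the energies. Passing to the limit for arbitrary $y$ then gives the bound on the slope.
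\end{remark}

\begin{remark}\label{rem:GL}
Let $\Omega\subset\R^N$ be bounded and open, with $N\le3$. Let $\X=H^1_0(\Omega;\R^m)$ carry the $L^2$ distance, let $\ell\in C^1([0,T];L^2)$, and set
\[
E_t(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+\tfrac14(|u|^2-1)^2-\ell(t)\cdot u\Big)+\text{const}.
\]
Assumptions~\ref{A}--\ref{C} hold by Rellich's theorem and Remark~\ref{rem:convex}. Convergence in energy is strong convergence in $H^1_0$. On $H^1_0$ the functional $E_t$ is a polynomial, and its Hessian is Fredholm of index zero. The {\L}ojasiewicz--Simon inequality \cite[Theorem~1]{FM} therefore gives, for each critical point $u$, an exponent $\theta\in[\frac12,1)$ such that
\[
|E_t(v)-E_t(u)|^\theta\le C\|DE_t(v)\|_{H^{-1}}\qquad\text{for $v$ near $u$ in $H^1_0$}.
\]
For $v\in\Cr_s$ we have $DE_t(v)=\ell(s)-\ell(t)$. Hence all critical points are tame.
\end{remark}

\section{Discrete quasistatic evolutions: axiomatic construction}\label{sec:constr}

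\subsection{Descents and axioms}

\begin{definition}\label{def:descent}
An \emph{action} is a family of maps $c_t\colon\Cr_t\times\Cr_t\to\R\cup\{+\infty\}$ with $c_t(x,x')\ge E_t(x)-E_t(x')$. A pair $(z,z')$ of points of $\Cr_t$ is
\begin{itemize}
\item a \emph{link} if $c_t(z,z')=E_t(z)-E_t(z')>0$;
\item an \emph{$\varepsilon$-hop} if $d(z,z')\le\varepsilon$ and $E_t(z')\le E_t(z)$.
\end{itemize}
We write $x\succeq_tx'$ if, for every $\varepsilon>0$, there is a finite sequence $x=z_0,\dots,z_N=x'$ in $\Cr_t$ whose consecutive pairs are links or $\varepsilon$-hops.
\end{definition}

The relation $\succeq_t$ depends only on the frozen energy and on $c_t$. It is reflexive and transitive, and $x\succeq_tx'$ implies $E_t(x)\ge E_t(x')$. Moreover,
\begin{equation}\label{eq:equal}
x\succeq_tx'\ \text{ and }\ E_t(x)=E_t(x')\qquad\Longleftrightarrow\qquad x'\in[x]_t.
\end{equation}
Indeed, a chain between points of equal energy consists of hops inside one critical level. That level is compact. In a compact metric space, two points lie in the same connected component exactly when they can be joined by $\varepsilon$-chains for every $\varepsilon$. By \eqref{eq:equal}, we may regard $\succeq_t$ as a relation between components.

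\begin{definition}\label{def:balanced}
A \emph{balanced quasistatic evolution} assigns to each $t\in[0,T]$ a component $\eta(t)$ of $E_t$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The one-sided limits $\eta^\pm(t)$ exist as components of $E_t$, and $\eta^-(t)\succeq_t\eta(t)\succeq_t\eta^+(t)$. Here $\eta^-(0):=\eta(0)$ and $\eta^+(T):=\eta(T)$.
\item The set $J=\{t:\eta^-(t)\ne\eta^+(t)\}$ is at most countable.
\item For a.e.\ $t$, the power $P_t$ is constant on $\eta(t)$. The balance \eqref{eq:intro-balance} holds for all $s\le t$, with a finite positive measure $\mu$ concentrated on $J$.
\end{enumerate}
\end{definition}

A \emph{transition rule} is a family of maps $\omega_t\colon\X\to\X$, $t\in[0,T]$. Given an action, we impose three axioms. The first two are those of \cite{AFKS}. The third is a closed graph condition, and it involves only one transition at a time.

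\begin{axiom}\label{I}
$E_t(\omega_t(x))\le E_t(x)$ for all $t$ and $x$.
\end{axiom}

\begin{axiom}\label{II}
$\omega_t(x)\in\Cr_t$ for all $t$ and $x$.
\end{axiom}

\begin{axiom}\label{III}
If $t_n\to t$, $x_n\toE x\in\Cr_t$ and $\omega_{t_n}(x_n)\to x'$, then $x\succeq_tx'$.
\end{axiom}

For comparison, Axiom $3'$ of \cite{AFKS} asks for lower semicontinuous actions $c_t$ on $\X\times\X$ with three properties.
\begin{itemize}
\item $c_t(x,\omega_t(x))=E_t(x)-E_t(\omega_t(x))$ for all $t$ and $x$.
\item Between critical points, $c_t$ vanishes exactly when they lie in the same path component of $\Cr_t$.
\item For chains of bounded total action in a compact set, $c_t(x_1,x_n)\le\sum_ic_{t_i}(x_i,x_{i+1})+o(1)$ as $\max_i|t_i-t|\to0$, uniformly in the chain.
\end{itemize}

\begin{proposition}\label{prop:compare}
Let Assumptions 1--5 and Axioms 1, 2 and $3'$ of \cite{AFKS} hold. Then Axiom~\ref{III} holds. Moreover, for $x,x'\in\Cr_t$ we have $x\succeq_tx'$ if and only if $c_t(x,x')=E_t(x)-E_t(x')$.
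\end{proposition}

\begin{proof}
Suppose that $c_t(x,x')=E_t(x)-E_t(x')$. If this number is positive, then $(x,x')$ is a link. If it is zero, then $x'\in[x]_t$. In both cases $x\succeq_tx'$.

Conversely, let $x\succeq_tx'$. By (S), only finitely many components lie in $\{E_t\le E_t(x)\}$. Take $\varepsilon$ smaller than their mutual distances. Then each $\varepsilon$-hop has zero action and preserves the energy. Axiom $3'$ with all $t_i=t$ is the triangle inequality, so $c_t(x,x')\le E_t(x)-E_t(x')$. The opposite inequality holds for every action.

In the situation of Axiom~\ref{III}, put $y_n=\omega_{t_n}(x_n)$. Axiom $3'$ gives
\[
c_t(x_n,y_n)\le c_{t_n}(x_n,y_n)+o(1)=E_{t_n}(x_n)-E_{t_n}(y_n)+o(1).
\]
By lower semicontinuity $c_t(x,x')=E_t(x)-E_t(x')$, and so $x\succeq_tx'$.
\end{proof}

The next lemma takes the place of (S). It passes from single steps to arbitrarily many steps, and it needs no bound on the sum of their errors.

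\begin{lemma}[Concatenation]\label{lem:concat}
Fix $t$ and $R$. For each $n$, let $z^n_0,\dots,z^n_{N_n}$ be points of $\X_R$, and suppose that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\max_{j\le k}\big(E_t(z^n_k)-E_t(z^n_j)\big)\to0$;
\item if $z^n_{k_n}\to z$ along a subsequence, then $z\in\Cr_t$ and the convergence is in energy;
\item if $(z^n_{k_n},z^n_{k_n+1})\to(z,z')$ along a subsequence, then $z\succeq_tz'$.
\end{enumerate}
If $z^n_0\to x$ and $z^n_{N_n}\to x'$, then $x\succeq_tx'$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$, and partition $\X_R$ into $m$ sets of diameter at most $\varepsilon$. For each $n$, put $a_1=0$. Given $a_i$, let $b_i$ be the last index such that $z^n_{b_i}$ lies in the same set as $z^n_{a_i}$. If $b_i<N_n$, continue with $a_{i+1}=b_i+1$. No set is used twice, so $b_l=N_n$ for some $l\le m$.

Along a subsequence, $l$ is constant, and $z^n_{a_i}\to p_i$ and $z^n_{b_i}\to q_i$ for each $i\le l$. By (a) and (b), each $(p_i,q_i)$ is an $\varepsilon$-hop. By (c), $q_i\succeq_tp_{i+1}$ for $i<l$. Hence $p_1=x$ is joined to $q_l=x'$ by links and $\varepsilon$-hops.
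\end{proof}

\subsection{Energy balance}\label{sec:balance}

\begin{definition}
A \emph{grid} is a set of nodes $0=t_0<t_1<\dots<t_N\le T$. Its \emph{mesh} is the largest length of the intervals into which it cuts $[0,T]$. Given $x_0\in\Cr_0$, put $w_0=x_0$ and $w_i=\omega_{t_i}(w_{i-1})$. The \emph{discrete quasistatic evolution} takes at time $t$ the value $w_i$, where $t_i$ is the last node not exceeding $t$.
\end{definition}

Fix a rule satisfying Axioms~\ref{I}--\ref{III}, a point $x_0\in\Cr_0$, and grids whose mesh tends to zero. Let $\eta_n$ be the discrete evolutions, and set
\[
e_n(t)=E_t(\eta_n(t)),\qquad D_n(t)=P_t(\eta_n(t)),\qquad
\mu_n=\sum_{i\ge1}\big(E_{t_i}(w_{i-1})-E_{t_i}(w_i)\big)\delta_{t_i}.
\]
By Axiom~\ref{I}, $\mu_n\ge0$. Since $\eta_n$ is constant between nodes,
\begin{equation}\label{eq:discrete}
e_n(t)=E_0(x_0)+\int_0^tD_n\dd r-\mu_n([0,t]).
\end{equation}
The function $e^{-C_1t}(e_n(t)+C_2/C_1)$ is nonincreasing. So all the $\eta_n$ take values in one set $\X_R$. Let $M$ bound $|P|$ on $[0,T]\times\X_R$. Then $|D_n|\le M$ and $\mu_n([0,T])\le E_0(x_0)+MT$.

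By weak compactness and Helly's theorem, we may pass to a subsequence along which
\[
D_n\rightharpoonup^*D\ \text{ in }L^\infty(0,T),\qquad\mu_n\rightharpoonup^*\mu,\qquad e_n(t)\to e(t)\ \text{ for every }t.
\]
Put $e^-(0)=e(0)$ and $e^+(T)=e(T)$. Passing to the limit in \eqref{eq:discrete} gives
\begin{equation}\label{eq:limit}
e^+(t)-e^-(s)=\int_s^tD\dd r-\mu([s,t]),\qquad e^+(t)\le e(t)\le e^-(t),
\end{equation}
for $0\le s\le t\le T$. Let $J$ be the set of atoms of $\mu$. It is at most countable, and $e$ is continuous at every point outside $J$.

\subsection{Limiting construction}

\begin{proposition}\label{prop:limit}
Along a further subsequence, $\eta_n(t)$ converges for every $t$ to a component $\eta(t)$ of energy $e(t)$. The limits $\eta^\pm(t)$ exist, they have energy $e^\pm(t)$, and
\[
\eta^-(t)\succeq_t\eta(t)\succeq_t\eta^+(t).
\]
These three components coincide if and only if $t\notin J$.
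\end{proposition}

\begin{proof}
\textbf{Step 1: Limits over shrinking intervals.} Let $n_k\to\infty$, and let $s_k\le s'_k$ both tend to $t$. We claim that
\begin{equation}\label{eq:K}
\eta_{n_k}(s_k)\to y\ \text{ and }\ \eta_{n_k}(s'_k)\to y'\qquad\Longrightarrow\qquad y\succeq_ty'.
\end{equation}
Apply Lemma~\ref{lem:concat} to the successive values $w_i$ of $\eta_{n_k}$ on $[s_k,s'_k]$. The corresponding nodes $t_i$ tend to $t$ uniformly. Condition (a) follows from \eqref{eq:discrete} and the bound $|E_t(w_i)-E_{t_i}(w_i)|\le M|t-t_i|$. Condition (b) follows from $w_i\in\Cr_{t_i}$ and Lemma~\ref{lem:basic}(b). Condition (c) is then Axiom~\ref{III}.

\textbf{Step 2: Candidates for the one-sided limits.} Let $Q\subset[0,T]$ be a countable dense set containing $J\cup\{0,T\}$. Extract a subsequence such that $\eta_n(q)$ converges to a point $\xi(q)$ for every $q\in Q$. For arbitrary $t$, let $L_t$ be the set of cluster points of $(\eta_n(t))_n$. It is nonempty. By Lemma~\ref{lem:basic}, it consists of points of $\Cr_t$ with energy $e(t)$.

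For $t<T$, choose $q_k\in Q$ decreasing strictly to $t$ such that $\xi(q_k)$ converges to some $x^+$. Then $x^+\in\Cr_t$ and $E_t(x^+)=e^+(t)$. For $t>0$, define $x^-$ in the same way from the left. For either sign, we claim that
\begin{equation}\label{eq:claim}
s_k\to t,\quad L_{s_k}\ni y_k\to y,\quad e(s_k)\to e^\pm(t)\qquad\Longrightarrow\qquad y\in[x^\pm]_t.
\end{equation}
At $q_k$ the whole sequence $\eta_n$ converges. So we can choose $n_k\to\infty$ with
\[
d(\eta_{n_k}(s_k),y_k)<1/k\qquad\text{and}\qquad d(\eta_{n_k}(q_k),\xi(q_k))<1/k.
\]
Along a subsequence, $s_k$ and $q_k$ are always in the same order. By \eqref{eq:K}, either $y\succeq_tx^\pm$ or $x^\pm\succeq_ty$. The two points have the same energy, so \eqref{eq:equal} proves the claim.

\textbf{Step 3: Conclusion.} If $t\notin J$, we apply \eqref{eq:claim} with $s_k=t$ and find $L_t\subset[x^\pm]_t$. If $t\in J$, then $L_t=\{\xi(t)\}$. In both cases $L_t$ lies in a single component, which we call $\eta(t)$. By compactness, $\eta_n(t)\to\eta(t)$.

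By \eqref{eq:claim} and Lemma~\ref{lem:basic}(c), the one-sided limits exist, and $\eta^\pm(t)=[x^\pm]_t$. If $t\notin J$, both are equal to $\eta(t)$. If $t\in J$, their energies differ. In that case \eqref{eq:K}, applied to the times $q_k$ and $t$ with $n_k$ large enough, gives $x^-\succeq_t\xi(t)$ for $t>0$ and $\xi(t)\succeq_tx^+$ for $t<T$.
\end{proof}

\section{Structure of the measure in the energy balance}\label{sec:measure}

Let $\Tm$ be the set of times $t\in(0,T)\setminus J$ at which $\eta(t)$ is tame. We show that nothing is dissipated on $\Tm$. No assumption is made at the other times.

\begin{proposition}\label{prop:atomic}
For all but countably many $t\in\Tm$, the power $P_t$ is constant on $\eta(t)$. This constant equals $D(t)$ for a.e.\ $t\in\Tm$. Moreover, $\Tm$ is $\mu$-negligible.
\end{proposition}

\begin{proof}
Let $t\in\Tm$, let $t\ne s_k\to t$, and choose any $y_k\in\eta(s_k)$. Since $\eta$ is continuous at $t$, along a subsequence we have $y_k\toE y\in\eta(t)$ and $P_{s_k}(y_k)\to P_t(y)$. Lemma~\ref{lem:basic}(a) and the tameness of $y$ give
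\begin{equation}\label{eq:sub}
e(s_k)=E_t(y_k)+(s_k-t)(P_t(y)+o(1))\ge e(t)+(s_k-t)P_t(y)-o(|s_k-t|).
\end{equation}

\textbf{Step 1: The power is constant.} For rational numbers $b<a$, let
\[
B=\Big\{t\in\Tm:\ \min_{\eta(t)}P_t<b\ \text{ and }\ \max_{\eta(t)}P_t>a\Big\},
\qquad h(s)=e(s)-\frac{a+b}2\,s.
\]
Let $t\in B$, and let $s_k\in B\setminus\{t\}$ tend to $t$ from one side. If $s_k>t$, choose $y_k$ with $P_{s_k}(y_k)>a$. If $s_k<t$, choose $y_k$ with $P_{s_k}(y_k)<b$. In both cases \eqref{eq:sub} yields, along a subsequence,
\[
h(s_k)-h(t)\ge\Big(\frac{a-b}2-o(1)\Big)|s_k-t|.
\]
So every point of $B$ is a strict local minimizer of $h|_B$. Such a point is the unique minimizer of $h$ on $B\cap I$ for some interval $I$ with rational endpoints. Hence $B$ is countable. Taking the union over $a$ and $b$, we find a countable set outside which $P_t$ has a constant value $p(t)$ on $\eta(t)$ for $t\in\Tm$.

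\textbf{Step 2: The absolutely continuous part.} At such times $D_n(t)\to p(t)$, because $\eta_n(t)\to\eta(t)$. On the Borel set where the bounded sequence $D_n$ converges pointwise, its limit agrees a.e.\ with its weak limit. Thus $D=p$ a.e.\ on $\Tm$.

If $e$ is also differentiable at $t$, then \eqref{eq:sub} gives $e'(t)\ge p(t)$ from the right and $e'(t)\le p(t)$ from the left. By \eqref{eq:limit}, $e'=D-f$ a.e., where $f$ is a Borel density of the absolutely continuous part of $\mu$. Hence $f=0$ a.e.\ on $\Tm$.

\textbf{Step 3: The singular part.} By \eqref{eq:sub}, the lower right Dini derivative of $e$ is greater than $-\infty$ at each point of $\Tm$. By \eqref{eq:limit}, $\Tm$ is therefore contained in the union $F$ of the Borel sets
\[
F_k=\{t:\ \mu([t,t+r))\le kr\ \text{ for all }0<r\le1/k\}.
\]
Let $I$ be an open interval of length at most $1/k$. For $t\in F_k\cap I$ we have $\mu([t,\sup I))\le k|I|$. Letting $t$ approach $\inf(F_k\cap I)$ gives $\mu(F_k\cap I)\le k|I|$. So the restriction of $\mu$ to $F$ is absolutely continuous, with density $f\mathbf 1_F$. By Step~2, $\Tm$ is $\mu$-negligible.
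\end{proof}

\begin{thmAc}
Let Assumptions~\ref{A}--\ref{C} hold, let $\omega$ satisfy Axioms~\ref{I}--\ref{III} for an action $c$, and let $x_0\in\Cr_0$. Every sequence of discrete evolutions from $x_0$ with vanishing mesh has a subsequence with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\mu_n\rightharpoonup^*\mu$ and $D_n\rightharpoonup^*D$. For every $t$, the points $\eta_n(t)$ converge to a component $\eta(t)$ of $E_t$, and the energies converge.
\item The limits $\eta^\pm(t)$ exist for every $t$. The curve $\eta$ is discontinuous exactly on the set $J$ of atoms of $\mu$.
\item For all $0\le s\le t\le T$,
\[
E_t(\eta^+(t))-E_s(\eta^-(s))=\int_s^tD\dd r-\mu([s,t]).
\]
\item For every $t$, we have $\eta^-(t)\succeq_t\eta(t)\succeq_t\eta^+(t)$ and $\mu(\{t\})=E_t(\eta^-(t))-E_t(\eta^+(t))$.
\item The non-atomic part of $\mu$ is concentrated on the times at which $\eta(t)$ is not tame. At a.e.\ other time, $P_t\equiv D(t)$ on $\eta(t)$.
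\end{enumerate}
In particular, $\eta$ is a balanced quasistatic evolution whenever $\eta(t)$ is tame for all but countably many $t$. This is the case under \Loj.
\end{thmAc}

\begin{proof}
Items (1)--(4) follow from Section~\ref{sec:balance} and Proposition~\ref{prop:limit}. Item (5) is Proposition~\ref{prop:atomic}. Under the last hypothesis, $[0,T]\setminus\Tm$ is countable, so $\mu$ is concentrated on $J$.
\end{proof}

\begin{remark}
Together with Proposition~\ref{prop:compare}, this recovers the main theorem of \cite{AFKS}, including \eqref{eq:intro-jump}. It also recovers the parts of that theorem stated under the weaker Axiom~3 of \cite{AFKS}. Indeed, apart from the relations $\succeq_t$ in (4), we used only one consequence of \eqref{eq:K}: if $y$ and $y'$ have equal energy, they lie in the same component. That axiom implies this directly.
\end{remark}

\section{Examples of transition rules}\label{sec:rules}

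\subsection{The gradient flow, the minimizing movement scheme and BDF2}

A \emph{GF rule} sends $x$ to a cluster point, as $s\to\infty$, of a locally absolutely continuous curve $\phi$ with $\phi(0)=x$ and
\begin{equation}\label{eq:GF}
E_t(x)-E_t(\phi(s))=\frac12\int_0^s\big(|\partial E_t|^2(\phi)+|\dot\phi|^2\big)\qquad\text{for all }s\ge0.
\end{equation}
Whenever we discuss GF, we assume that the slope is a strong upper gradient. On a compact metric space, a lower semicontinuous functional whose slope is a lower semicontinuous strong upper gradient admits such a curve from every point \cite[Proposition~2.2.3 and Theorem~2.3.3]{AGS}. Applying this to the sublevel $\{E_t\le E_t(x)\}$ shows that GF rules exist.

Let $c^0_t(y,y')$ be the infimum of the right-hand side of \eqref{eq:GF}, taken over all $s\ge0$ and all absolutely continuous curves from $y$ to $y'$. The \emph{GF action} is the lower semicontinuous envelope of $c^0_t$ with respect to $\rho$. The upper gradient inequality shows that it is an action. In the setting of \cite[Section~5.1]{AFKS} the function $c^0_t$ is continuous, so we obtain the same action as there.

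For the two discrete schemes, fix any $\tau>0$ and put
\[
\Phi_t(y;u,v)=E_t(y)+\alpha\,d(y,u)^2-\beta\,d(y,v)^2,\qquad
r_t(v,u,y)=\Phi_t(y;u,v)-\min\Phi_t(\,\cdot\,;u,v).
\]
Here $(\alpha,\beta)=(\frac1{2\tau},0)$ for MMS, and $(\alpha,\beta)=(\frac1\tau,\frac1{4\tau})$ for BDF2. We have
\[
\Phi_t(y;u,v)\ge E_t(y)-2\beta\,d(u,v)^2\qquad\text{and}\qquad\Phi_t(u;u,v)\le E_t(u).
\]
So for $u,v\in\X_R$ the minimum is attained in a set $\X_{R'}$, with $R'$ independent of $t$, $u$ and $v$. It follows that, for arguments in $\X_R$,
\begin{equation}\label{eq:r}
\begin{split}
|r_t(v,u,y)-r_s(v',u',y')|\le{}&C_R\big(|t-s|+d(v,v')+d(u,u')+d(y,y')\big)\\
&+|E_t(y)-E_t(y')|.
\end{split}
\end{equation}
The rule sends $x$ to a cluster point of a sequence with $u_{-1}=u_0=x$ and $r_t(u_{k-1},u_k,u_{k+1})=0$ for all $k\ge0$. After telescoping, the actions of \cite[Section~4.2]{AFKS} read
\begin{equation}\label{eq:discrete-action}
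c_t(x,x')=E_t(x)-E_t(x')+\inf\sum_{i=0}^{N+1}r_t(v_{i-1},v_i,v_{i+1}).
\end{equation}
The infimum runs over all $N\ge0$ and all sequences with $v_{-1}=v_0=x$ and $v_N=v_{N+1}=v_{N+2}=x'$. For MMS the last summand is omitted.

We treat the three rules together by means of one estimate.

\begin{lemma}\label{lem:orbit}
For each of the three rules there is a constant $\Lambda$ with the following property. For all $t$ and $x$ there are points $u_k$ and nonincreasing numbers $H_k\ge E_t(u_k)$, with $u_k=x$ and $H_k=E_t(x)$ for $k\le0$, such that $\omega_t(x)$ is a cluster point of $(u_k)_{k\ge0}$ and
\begin{equation}\label{eq:activity}
d_{k-1}^2+d_k^2+d_{k+1}^2+|\partial E_t|^2(u_k)+H_k-E_t(u_k)\le\Lambda a_k\qquad\text{for }k\ge1.
\end{equation}
Here $d_k=d(u_k,u_{k-1})$ and $a_k=H_{k-2}-H_{k+1}$, so that $\sum_{k\ge1}a_k\le3E_t(x)$.
\end{lemma}

\begin{proof}
For GF, put $s_0=0$ and choose $s_k\in(k-1,k)$ with $|\partial E_t|^2(\phi(s_k))\le\int_{k-1}^k|\partial E_t|^2(\phi)$. Set $u_k=\phi(s_k)$ and $H_k=E_t(u_k)$. By \eqref{eq:GF} and the Cauchy--Schwarz inequality,
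\[
d_k^2\le4(H_{k-1}-H_k)\qquad\text{and}\qquad|\partial E_t|^2(u_k)\le2(H_{k-1}-H_{k+1}).
\]
Since $\int_{k-1}^k|\dot\phi|\to0$, the sequence and the curve have the same cluster points.

For the discrete schemes, set $H_k=E_t(u_k)+\beta d_k^2$. Compare the minimizer $u_{k+1}$ with the competitor $u_k$, and use $d(u_{k+1},u_{k-1})^2\le2d_{k+1}^2+2d_k^2$. This gives
\[
H_{k+1}+(\alpha-3\beta)\,d_{k+1}^2\le H_k,\qquad\text{where }\alpha-3\beta\ge\frac1{4\tau}.
\]
Comparing $u_k$ with nearby points gives $|\partial E_t|(u_k)\le2\alpha d_k+2\beta(d_k+d_{k-1})$. These inequalities imply \eqref{eq:activity}.
\end{proof}

\begin{proposition}\label{prop:rules}
The MMS and BDF2 rules satisfy Axioms~\ref{I}--\ref{III} for their actions, for every $\tau>0$. So do the GF rules, if the slope is a strong upper gradient.
\end{proposition}

\begin{proof}
Since $a_k\to0$, Axioms~\ref{I} and~\ref{II} follow from \eqref{eq:activity} and Lemma~\ref{lem:basic}(b).

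Let $t_n\to t$, $x_n\toE x\in\Cr_t$ and $\omega_{t_n}(x_n)\to x'$. Let $u^n_k$, $H^n_k$ and $a^n_k$ be given by Lemma~\ref{lem:orbit} for $(t_n,x_n)$. Choose $K>0$ with $E_{t_n}(x_n)\le K$ for all $n$. All the orbits lie in one set $\X_R$, on which $E_{t_n}\to E_t$ uniformly.

\textbf{Step 1: A slowly growing window.} We choose integers $m_n\to\infty$. For the discrete schemes we only require $m_n|t_n-t|\to0$.

For GF, let $A=\{(y,y'):c^0_t(y,y')\le E_t(y)-E_t(y')\}$. We claim that, for fixed $m$,
\begin{equation}\label{eq:window}
\sup_{0\le j<k\le j+m}\operatorname{dist}_\rho\big((u^n_j,u^n_k),A\big)\to0\qquad\text{as }n\to\infty.
\end{equation}
Take any such indices $j=j_n$ and $k=k_n$. The curves $\phi_n(s^n_j+\cdot)$ lie in $\X_R$, and their speeds are bounded in $L^2$. Along a subsequence they converge uniformly on $[0,m+1]$ to an absolutely continuous curve $\phi$, and $s^n_k-s^n_j\to b$. The points $u^n_j$ and $u^n_k$ have bounded slope or are equal to $x_n$. So they converge in energy to $\phi(0)$ and $\phi(b)$.

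Now pass to the limit in \eqref{eq:GF} between $s^n_j$ and $s^n_k$. Fatou's lemma, Assumption~\ref{C} and the lower semicontinuity of $\int|\dot\phi|^2$ give $(\phi(0),\phi(b))\in A$. This proves \eqref{eq:window}. We let $m_n\to\infty$ so slowly that \eqref{eq:window} still holds with $m=m_n$.

\textbf{Step 2: Quiet indices.} Put $\theta_n=3K/m_n$. Call an index $k\ge0$ \emph{quiet} if $k=0$ or $a^n_k\le\theta_n$. Fewer than $m_n$ indices are not quiet, so consecutive quiet indices differ by at most $m_n$. Choose a quiet index $N_n$ with $d(u^n_{N_n},\omega_{t_n}(x_n))<1/n$.

We apply Lemma~\ref{lem:concat} to the points $u^n_k$ with $k\le N_n$ quiet. For quiet $j\le k$,
\[
E_{t_n}(u^n_k)\le H^n_k\le H^n_j\le E_{t_n}(u^n_j)+\Lambda\theta_n,
\]
which gives (a). Condition (b) follows from \eqref{eq:activity}, Lemma~\ref{lem:basic}(b) and $x_n\toE x$.

It remains to check (c). Let $j=j_n<k=k_n$ be consecutive quiet indices, with $u^n_j\toE z$ and $u^n_k\toE z'$ along a subsequence. By (a), $E_t(z)\ge E_t(z')$. We must show that $z\succeq_tz'$.

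\textbf{Step 3: The case $E_t(z)=E_t(z')$.} Here $H^n_j-H^n_k\to0$. For $j<i\le k$ we have
\[
a^n_i\le H^n_{j-1}-H^n_{k+1}\le H^n_j-H^n_k+2\theta_n\to0.
\]
By \eqref{eq:activity}, the steps $d_i$, the slopes at $u^n_i$ and the differences $H^n_i-E_{t_n}(u^n_i)$ tend to zero uniformly for these $i$. So Lemma~\ref{lem:concat} applies to the full list $u^n_j,u^n_{j+1},\dots,u^n_k$, and its condition (c) holds by reflexivity. Hence $z\succeq_tz'$.

\textbf{Step 4: The case $E_t(z)>E_t(z')$.} We show that $(z,z')$ is a link. For GF, Step~1 shows that $(z,z')$ lies in the $\rho$-closure of $A$. Hence $c_t(z,z')\le E_t(z)-E_t(z')$, as required.

For the discrete schemes, quietness and \eqref{eq:activity} give $u^n_{j-1}\to z$ and $u^n_{k-2},u^n_{k-1}\to z'$. Passing to the limit in $r_{t_n}(u^n_{k-2},u^n_{k-1},u^n_k)=0$ with \eqref{eq:r}, we find $r_t(z',z',z')=0$. Since $z\ne z'$, we have $k\ge j+2$ for large $n$. In \eqref{eq:discrete-action} we use the sequence
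\[
z,\ z,\ u^n_{j+1},\ \dots,\ u^n_{k-1},\ z',\ z',\ z'.
\]
Its first $k-j$ triples are triples of the orbit, with at most three exceptions. In the exceptions, $u^n_{j-1}$ or $u^n_j$ is replaced by $z$ in one of the first two places, or $u^n_k$ is replaced by $z'$ in the third place. By \eqref{eq:r}, these $k-j$ triples contribute at most $C_Rm_n|t_n-t|+o(1)$, which tends to zero. The last two summands are $r_t(u^n_{k-1},z',z')\to0$ and $r_t(z',z',z')=0$. So the infimum in \eqref{eq:discrete-action} vanishes, and $(z,z')$ is a link.
\end{proof}

\subsection{Transitions that end in wells}

Let $\W_t$ be the union of the wells of $E_t$, and let $\overline{\W}_t$ be its closure with respect to $\rho$. By Lemma~\ref{lem:basic}(b), $\overline{\W}_t\subset\Cr_t$. We modify a given rule by restarting it after arbitrarily small perturbations that do not raise the energy.

\begin{proposition}\label{prop:star}
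Let $\omega$ satisfy Axioms~\ref{I}--\ref{III} for an action $c$. Then there is a rule $\omega^*$ which satisfies these axioms for the same action and has $\omega^*_t(x)\in\overline{\W}_t$ for all $t$ and $x$.
\end{proposition}

\begin{proof}
An \emph{$\varepsilon$-cascade} at time $t$ is a finite sequence in $\X$ along which $E_t$ does not increase, and in which each step $z\mapsto z'$ has one of two forms:
\begin{itemize}
\item a \emph{relaxation}, where $z'=\omega_t(z)$;
\item a \emph{kick}, where $z\in\Cr_t$ and $\rho(z,z')<\varepsilon$.
\end{itemize}
Fix $t$ and $x$. Let $Z_\varepsilon$ be the set of critical points at which some $\varepsilon$-cascade from $x$ ends. It contains $\omega_t(x)$. We claim that it contains a well.

By Lemma~\ref{lem:basic}(b), the closure of $Z_\varepsilon$ is a compact subset of $\Cr_t$, on which convergence implies convergence in energy. Let $y$ minimize $E_t$ on this closure. One kick from a nearby point of $Z_\varepsilon$ reaches $y$, so $y\in Z_\varepsilon$. The component $[y]_t$ is connected for $\rho$ and has constant energy. Further kicks therefore show that $[y]_t\subset Z_\varepsilon$.

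Suppose that some $y'\in[y]_t$ is not a local minimizer. Then there are points $z_j\to y'$ with $E_t(z_j)<E_t(y')$. By lower semicontinuity, $z_j\toE y'$. For large $j$ we can kick from $y'$ to $z_j$ and then relax. This produces a point of $Z_\varepsilon$ with energy below $E_t(y)$, which is impossible. So $[y]_t$ is a well.

Choose $y_j\in Z_{1/j}\cap\W_t$, and let $\omega^*_t(x)$ be a cluster point of $(y_j)$. Then $\omega^*_t(x)\in\overline{\W}_t$, and Axioms~\ref{I} and~\ref{II} hold.

To prove Axiom~\ref{III}, let $t_n\to t$, $x_n\toE x\in\Cr_t$ and $\omega^*_{t_n}(x_n)\to x'$. For each $n$, take a $\frac1n$-cascade at time $t_n$ from $x_n$ to a point within distance $\frac1n$ of $\omega^*_{t_n}(x_n)$. We apply Lemma~\ref{lem:concat} to these cascades. They lie in one set $\X_R$, and (a) holds because $E_{t_n}\to E_t$ uniformly there. Each of their points is $x_n$ or lies within $\rho$-distance $\frac1n$ of $\Cr_{t_n}$, which gives (b). In (c), a limit of kicks has $z=z'$, and a limit of relaxations has $z\succeq_tz'$ by Axiom~\ref{III} for $\omega$. Hence $x\succeq_tx'$.
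\end{proof}

A limit of wells taken at varying times may be far from every well of the limiting energy. So the property $\omega^*_t(x)\in\overline{\W}_t$ need not pass to the limit by itself. We secure it by placing countably many prescribed times among the nodes.

\begin{thmBc}
Let Assumptions~\ref{A}--\ref{C} hold, and let $\omega^*$ be as in Proposition~\ref{prop:star}. There is an at most countable set $S\subset(0,T]$, depending only on $E$, with the following property. Take grids with vanishing mesh such that each point of $S$ is a node of all but finitely many of them. Then every limit $\eta$ given by Theorem~1 for the rule $\omega^*$ satisfies
\begin{equation}\label{eq:meets}
\eta(t)\cap\overline{\W}_t\ne\emptyset\qquad\text{for all }t\in(0,T]\setminus J.
\end{equation}
Suppose in addition that, for all but countably many $t$, every sublevel of $E_t$ contains only finitely many wells. Then $\eta$ is balanced, and $\eta(t)$ is a well for all but countably many $t$.
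\end{thmBc}

For example, one may add the first $n$ points of $S$ to the uniform grid of step $T/n$.

\begin{proof}
The space $(\X,\rho)$ is separable, because it is isometric to a subset of $\X\times\R$ and $\X$ is $\sigma$-compact. Let $\mathcal U$ be a countable base of $(\X,\rho)$ that is closed under finite unions. For $U\in\mathcal U$, let $S_U$ be a countable dense subset of
\[
T_U=\{t\in(0,T]:\ U\cap\W_t=\emptyset\},
\]
and put $S=\bigcup_{U\in\mathcal U}S_U$.

If $s\in S$, then $\eta_n(s)\in\overline{\W}_s$ for large $n$. A subsequence converges in energy to a point of $\eta(s)$. Hence $\eta(s)$ meets $\overline{\W}_s$.

Suppose that \eqref{eq:meets} fails at some $t\in(0,T]\setminus J$. Since $\eta(t)$ is compact for $\rho$, some $U\in\mathcal U$ contains $\eta(t)$ and is disjoint from $\W_t$. Thus $t\in T_U$, and there are $s_k\in S_U$ with $s_k\to t$. Choose $y_k\in\eta(s_k)\cap\overline{\W}_{s_k}$. The open set $U$ is disjoint from $\W_{s_k}$, so $y_k\notin U$. On the other hand, $\eta$ is continuous at $t$. By Lemma~\ref{lem:basic}(b), a subsequence of $(y_k)$ converges in energy to a point of $\eta(t)\subset U$. This contradiction proves \eqref{eq:meets}.

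If every sublevel of $E_t$ contains finitely many wells, then $\overline{\W}_t=\W_t$. A component that meets $\W_t$ is a well, and wells are tame. The last assertion now follows from Theorem~1.
\end{proof}

\begin{corollary}\label{cor:exist}
Let Assumptions~\ref{A}--\ref{C} hold. Suppose that, for all but countably many $t$, at least one of the following is true:
\begin{itemize}
\item all points of $\Cr_t$ are tame;
\item every sublevel of $E_t$ contains finitely many wells.
\end{itemize}
Then for every $x_0\in\Cr_0$ there is a balanced quasistatic evolution with $\eta(0)=[x_0]_0$. This holds for the MMS and BDF2 actions with any $\tau>0$, and for the GF action if the slope is a strong upper gradient. In particular, either one of \textup{(S)} and \Loj{} suffices.
\end{corollary}

\begin{proof}
Start from a rule given by Proposition~\ref{prop:rules}, and take a limit $\eta$ as in Theorem~2. By \eqref{eq:meets}, $\eta(t)$ is tame for all but countably many $t$. Theorem~1 concludes the proof.
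\end{proof}

\begin{remark}
Let $E\in C^1([0,T]\times\R^N)$ satisfy Assumptions~\ref{A} and~\ref{B}, and suppose that each $E_t$ has isolated critical points. Then components are points, small hops are trivial, and the GF action satisfies the triangle inequality. Theorem~2 thus gives a curve in $\R^N$ that satisfies \eqref{eq:intro-balance} and \eqref{eq:intro-jump} literally, with $\mu$ concentrated on $J$. So the {\L}ojasiewicz-type condition of \cite{AR,SS} is not needed for the existence of such a curve.
\end{remark}

\section{Counterexamples}\label{sec:counter}

We now prove Theorem~3. Let $T=1$, let $p\in\{1,2\}$, and put
\[
g(y)=\tfrac1{10}(\tanh y)^p,\qquad\langle y\rangle=\min\{|y|,1\},\qquad\text{so that }|g(y)|\le\tfrac1{10}\langle y\rangle^p.
\]
An absolutely continuous curve $(s,y)$ in $\R^2$ is \emph{horizontal} if $\dot s=a\,g(y)$ for an integrable function $a$, which we take to vanish where $y=0$. Its length is $\int(a^2+\dot y^2)^{1/2}$. Let $d$ be the associated distance. The space $\X=(\R^2,d)$ is a Grushin plane.

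We use the following standard facts \cite[Chapter~3]{ABB}. The distance $d$ is a finite path metric and induces the Euclidean topology. The absolutely continuous curves of $\X$ are the horizontal ones, and their metric speed is $(a^2+\dot y^2)^{1/2}$. Since $|g|\le1$, the distance $d$ dominates the Euclidean one.

For smooth $F$, write $\nabla F=(g\,\partial_sF,\partial_yF)$. The derivative of $F$ along a horizontal curve is $\nabla F\cdot(a,\dot y)$. It follows that $|\partial F|=|\nabla F|$. Both statements remain true for a series of smooth functions if the series and the series of its horizontal gradients converge uniformly. For a smooth energy, equality in the Cauchy--Schwarz and Young inequalities shows that \eqref{eq:GF} is equivalent to
\begin{equation}\label{eq:ODE}
\dot s=-g(y)^2\,\partial_sE_t,\qquad\dot y=-\partial_yE_t.
\end{equation}

Fix two smooth functions $V$ and $U$ on $\R$, with bounded first and second derivatives, as follows.
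\begin{itemize}
\item $V\ge1$ and $|V'|\le1$. Moreover $V'=-1$ on $(-\infty,2]$, $V'=1$ on $[4,\infty)$, and $V'$ vanishes only at $3$.
\item $U$ is even and convex, and $U(r)=r^2/2$ for $|r|\le1$. In particular $|U'(r)|\ge\langle r\rangle$.
\end{itemize}
Each energy below is nonnegative and coercive, has a bounded continuous power, and has a continuous slope. So Assumptions 1--4 of \cite{AFKS} hold. The initial point is always $x_0=(0,0)$.

\subsection{Diffuse dissipation with two critical points}

\begin{proof}[Proof of Theorem 3\textup{(i)}]
Take $p=1$ and
\[
E_t(s,y)=V(s)+U(y+s-t).
\]
Then $\nabla E_t=\big(g(y)(V'+U'),\,U'\big)$. The critical points are $(t,0)$ and $(3,t-3)$, so Assumptions 5 and 8 of \cite{AFKS} hold. The slope is globally Lipschitz in $(t,s,y)$ for the Euclidean distance, and hence also for $d$. So Assumption 7 and the second half of \Loj{} hold as well.

We claim that, for $0<\delta<1$, the flow of $E_t$ from $(t-\delta,0)$ converges to $(t,0)$. Put $\sigma=t-s$. On the triangle $\Delta=\{0\le y\le2\sigma\le2\delta\}$, system \eqref{eq:ODE} reads
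\[
\dot\sigma=-g(y)^2(1+\sigma-y),\qquad\dot y=\sigma-y.
\]
The vertex $\sigma=y=0$ is an equilibrium. We have $\dot\sigma\le0$ in a neighborhood of $\Delta$. On the side $y=0$, away from the vertex, $\dot y=\sigma>0$. On the side $y=2\sigma$, away from the vertex,
\[
2\dot\sigma-\dot y=\sigma-2g(2\sigma)^2(1-\sigma)\ge\sigma-\tfrac8{100}\sigma^2>0.
\]
So the trajectory stays in $\Delta$. Its cluster points are critical, and the vertex is the only critical point in $\Delta$. This proves the claim.

Hence $w_i=(t_i,0)$ on every grid of mesh less than $1$, and $\eta_n(t)\to(t,0)$. Along the limit curve the power vanishes, while the energy is $V(0)-t$. By \eqref{eq:limit}, $\mu$ is the Lebesgue measure on $[0,1]$.
\end{proof}

\begin{remark}
Near $(t,0)$ we have $E_t-E_t(t,0)=\sigma+\frac12(y-\sigma)^2$, and $|\partial E_t|$ is comparable to $|y-\sigma|+|y|$. Thus $|E_t-E_t(t,0)|\le C|\partial E_t|$ there. The other critical point is the global minimizer. So the vanishing modulus $\varepsilon_x$ in \Loj{} cannot be replaced by a constant. The evolution of Theorem~2 jumps at time $0$ to the only well, and then follows $(3,t-3)$.
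\end{remark}

\subsection{An energy without balanced evolutions}

\begin{proof}[Proof of Theorem 3\textup{(ii)}]
Take $p=2$. Let $\psi\in C_c^\infty(-1,1)$ be even, with $0\le\psi\le1$ and $\psi(0)=1$. Put
\[
w(s,y)=\kappa\sum_{k\ge0}8^{-k}\psi(2^ky)\cos(8^ks).
\]
The $k$th term is supported in $\{|y|\le2^{-k}\}$. There $g(y)\le2^{-k}|y|$ and $|\psi'(2^ky)|\le2^k|y|\,\|\psi''\|_\infty$. So the horizontal gradient of this term is at most $C\kappa2^{-k}\langle y\rangle$, and the series of gradients converges uniformly. Fix $\kappa>0$ so small that
\[
|w|\le\tfrac1{10}\qquad\text{and}\qquad|\nabla w|\le\tfrac1{10}\langle y\rangle.
\]
Hardy \cite{Har} proved that $\sum_ka^k\cos(b^k\pi x)$ has no finite derivative at any point if $0<a<1$ and $ab\ge1$. Hence $w(\cdot,0)$ is nowhere differentiable.

Let $\chi$ be smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $0\le\chi\le1$ and $0\le\chi'\le1$. Define
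\[
E_t(s,y)=V(s)+U\big(y-\chi(t-s)\big)+\chi(s-t)\,w(s,y).
\]

\textbf{Step 1: The critical set.} For $s<t$, the equation $\partial_yE_t=0$ forces $y=\chi(t-s)>0$. At such a point $g\,\partial_sE_t=-g(y)\ne0$, so the point is not critical. For $s\ge t$ we have
\begin{equation}\label{eq:lower}
|\partial E_t|\ge|U'(y)|-|\partial_yw|\ge\tfrac9{10}\langle y\rangle,
\end{equation}
and $\nabla E_t(s,0)=0$. Hence $\Cr_t=[t,\infty)\times\{0\}$.

The function $f_t(s)=E_t(s,0)$ is continuous and nowhere differentiable on $(t,\infty)$. So it is monotone on no interval there. In particular, all components are single points.

\textbf{Step 2: There are no links.} Let
\[
F(s,y)=V(\max\{s,t\})+\chi(s-t)\,w(s,y).
\]
This function is continuous, equals $E_t$ on $\Cr_t$, and is constant on $\{s\le t\}$. On $\{s>t\}$, by \eqref{eq:lower},
\[
|\nabla F|\le\tfrac{11}{10}\,g+|\nabla w|\le\tfrac{21}{100}\langle y\rangle\le\tfrac12|\partial E_t|.
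\]
Integrating along horizontal curves gives $c^0_t(z,z')\ge2|F(z)-F(z')|$ for all $z$ and $z'$. Since $F$ is continuous, the GF action obeys the same bound. Thus $c_t(z,z')\ge2|E_t(z)-E_t(z')|$ on $\Cr_t\times\Cr_t$, and no pair is a link.

\textbf{Step 3: There are no jumps.} Suppose that $(s,0)\succeq_t(s',0)$ with $s<s'$. By Step~2, the two points are joined by $\varepsilon$-hops for every $\varepsilon$. Let $s\le a<b\le s'$. The first point of the chain with abscissa at least $a$ lies over $[a,a+\varepsilon]$. The first point with abscissa at least $b$ lies over $[b,b+\varepsilon]$, and it comes no earlier. Letting $\varepsilon\to0$ gives $f_t(b)\le f_t(a)$. So $f_t$ is monotone on $[s,s']$, contrary to Step~1. The case $s>s'$ is symmetric. Thus $z\succeq_tz'$ implies $z=z'$.

\textbf{Step 4: The balance fails.} By Step~3, a balanced evolution from $(0,0)$ would be a continuous curve $(s(t),0)$, with $s(0)=0$, $s(t)\ge t$ and $\mu=0$. There is a time $t_*\le1$ with $s(t_*)=1$. On the one hand,
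\[
E_{t_*}(1,0)-E_0(0,0)\le V(1)-V(0)+\tfrac1{10}=-\tfrac9{10}.
\]
On the other hand, $|P_t|=|\chi'(s-t)\,w|\le\frac1{10}$ on $\Cr_t$. So \eqref{eq:intro-balance} bounds the same difference from below by $-\frac1{10}$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:literal}
The hops in Definition~\ref{def:descent} cannot be avoided when (S) fails. Take $p=1$ and $E_t(s,y)=V(s)+U(y-t)$. For $t>0$, the only critical point is the global minimizer $(3,t)$. Every limit from $(0,0)$ is therefore balanced, and it jumps to $(3,0)$ at time $0$. However, $|\nabla V|\le\frac1{10}|\partial E_0|$. As in Step~2, the GF action of this jump is at least ten times its energy drop. So \eqref{eq:intro-jump} fails, although $(0,0)\succeq_0(3,0)$.
\end{remark}

\end{document}
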